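# AN OUTPUT-SENSITIVE BENDERS METHOD FOR PARAMETRIC MIXED INTEGER LINEAR PROGRAMMING WITH FIXED NUMBERS OF INTEGER VARIABLES AND PARAMETERS

Claude

*Autonomous unpublished manuscript*

To solve a parametric problem is to describe its optimal value, and solutions attaining it, for all values of the parameters at once. Already in linear programming (LP) with one parameter the optimal value may have exponentially many linear pieces [13]. What can be asked of an algorithm is therefore that it be fast whenever a short description exists.

For mixed integer linear programming (MILP) with parametrized right-hand sides, Hrouda [11] proposed to use the Benders method [8], whose cuts remain valid for every value of the parameter. His algorithm passes through an interval and produces a table of ε-suboptimal integer vectors. It needs ε > 0, a single parameter, and a condition close to continuity of the optimal value from the right. Later methods [9], [10] admit several parameters and are likewise finite. However, any method that lists the integer vectors may need exponentially many steps even if the optimal value is constant and there is only one integer variable.

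Polynomial bounds are known at two extremes. Without integer variables, the closely related multiobjective LP problem with a fixed number of objectives is solvable in time polynomial in the input and the output [14]. If the number of *all* variables is fixed, there are the polynomial algorithms of Kannan [12], Eisenbrand and Shmonin [3], and Barvinok and Woods [2]; see also [15]. The problems for which the Benders method was designed lie between these extremes: they have few integer variables and a large linear part. Lenstra [6] solves each single problem of this kind in polynomial time. The parametric results just quoted do not apply to them, because eliminating the real variables may produce exponentially many inequalities.

The present work treats this case. We fix the numbers of integer variables and of parameters. We assume that the data are rational, that the integer variables and the parameters range over bounded polyhedra, and that the dual of the linear part is feasible. The numbers of real variables and of constraints are arbitrary, no continuity is required, and ε = 0 is allowed. Let $L$ be the length of the input. Let $\kappa_\varepsilon$ be the least number of Benders cuts whose master problem reproduces the optimal value within ε for all parameters simultaneously. We prove the following.

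a) A set of $O(\kappa_\varepsilon\log(\kappa_\varepsilon+1))$ such cuts can be found in time polynomial in $L$ and $\kappa_\varepsilon$. The algorithm also finds a list of solutions whose convex combinations supply an ε-suboptimal solution for every feasible parameter (Theorem 4.1).

b) Up to polynomial bounds, Benders cuts give a shortest description. The number $\kappa_\varepsilon$ is at most a constant times the length of any table of the optimal value. It is also polynomially related, given $L$, to the shortest description of this function within ε by polytopes with a fixed, sufficiently large number of auxiliary integer variables. Thus the algorithm is polynomial whenever a short description of this kind exists, without knowing that description (Theorem 5.1).

c) In time polynomial in $L$ and $\kappa_0$ one can compute the volume of the set of feasible parameters and the integral of the optimal value. For one parameter, continuity from the right can be decided within the same bound, and the linear pieces can be listed in time polynomial in $L$ per piece (Theorem 6.1).

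Neither of the two fixed numbers can be released in a) unless P = NP.

The procedure has two parts. Algorithm R certifies that no further cut is needed. It applies the reflection argument of [4], [5] to the branching trees of [6]. A related question, the covering of integer points by several convex sets, was solved under an additional structural assumption in [16]. Algorithm ΠW selects the cuts. It combines the reweighting method of [18], [19] with two devices of learning theory: central cuts in the space of inequalities [20], and one search for each sign pattern [17].

Remark. The degrees of our polynomials grow rapidly with the number of integer variables. No claim of practical efficiency is made.

## 1. PROBLEM P(θ)

We consider the problem $P(\theta)$ defined by

$$\bar\varphi(\theta)=\max_{x,y}\{cx+dy\mid Ax+By=b+H\theta,\ x\ge0,\ y\in Y\},\qquad\theta\in Q .$$

Here $Q\subset E^k$ and $\bar Y\subset E^n$ are polytopes given by inequalities, and $Y=\bar Y\cap\mathbb Z^n$. A tolerance $\varepsilon\ge0$ is given. The maximum of an empty set is $-\infty$. We put $q(y,\theta)=b+H\theta-By$ and write $\varphi(y,\theta)$ for the optimal value with $y$ fixed.

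**Assumption 1.1.** *The numbers $n$ and $k$ are fixed. All data, including $\varepsilon$, are rational and have total binary size $L$. The sets $Q$, $Y$ and $U=\{u\mid uA\ge c\}$ are nonempty.*

Constants and degrees of polynomials may depend on the dimensions declared fixed. Norms and distances are taken in the maximum norm, and logarithms to base 2. We use freely the polynomial solvability of LP and the standard size estimates for vertices and integer points [7]. These estimates depend on the dimension and on the size of a single inequality, not on the number of inequalities.

Let $z=(\theta,t,y)\in E^\nu$, where $\nu=k+1+n$. A *cut* is an inequality $\gamma(z)\le0$ with

$$\gamma(z)=u_0(t-dy)-u\,q(y,\theta),\qquad u_0\ge0,\quad uA\ge u_0c .\tag{1.1}$$

We identify it with the affine function $\gamma$. The optimality cuts of the Benders method have $u_0>0$ and the feasibility cuts have $u_0=0$. By LP duality, $z$ satisfies all cuts if and only if $t\le\varphi(y,\theta)$. A finite set $C$ of cuts defines the master problem

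$$\varphi_C(\theta)=\sup\{t\mid y\in Y,\ \gamma(\theta,t,y)\le0\ (\gamma\in C)\}\ \ge\ \bar\varphi(\theta).$$

**Definition 1.1.** *The set $C$ is ε-sufficient if $\varphi_C\le\bar\varphi+\varepsilon$ on $Q$. The least cardinality of an ε-sufficient set is denoted by $\kappa_\varepsilon$.*

In particular, an ε-sufficient set recognizes every infeasible parameter.

**Definition 1.2.** *Consider a finite list of triples $(\theta^i,x^i,y^i)$, where $\theta^i\in Q$ and $(x^i,y^i)$ is feasible for $P(\theta^i)$. The list is ε-complete if, for each $\theta\in Q$ with $\bar\varphi(\theta)>-\infty$, some convex combination $(\theta,x,y)$ of its members has $y\in\mathbb Z^n$ and $cx+dy\ge\bar\varphi(\theta)-\varepsilon$. The least length of such a list is denoted by $\iota_\varepsilon$.*

Let $W$ be the polytope of multipliers $(u_0,u)$ in (1.1) with norm at most 1. Let $D$ be its image in the $(\nu+1)$-dimensional space of affine functions. The images of the vertices of $W$ are called *basic cuts*, and their size is polynomial in $L$. By Carathéodory's theorem each element of $D$ is a convex combination of at most $\nu+2$ basic cuts. For a rational element these can be found in polynomial time. Hence the basic cuts imply all cuts, and

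$$\text{some }\varepsilon\text{-sufficient set consists of at most }(\nu+2)\kappa_\varepsilon\text{ basic cuts.}\tag{1.2}$$

Choose $T_0$ of polynomial size such that $|dy+u\,q(y,\theta)/u_0|\le T_0$ on $Q\times\bar Y$ for all basic cuts with $u_0>0$. The finite values of $\varphi$, of $\bar\varphi$, and of $\varphi_C$ for any set $C$ of basic cuts then lie in $[-T_0,T_0]$. Put

$$T=T_0+\varepsilon+1,\qquad\Omega=Q\times[-T,T],\qquad X_C=\{z\in\Omega\times\bar Y\mid\gamma(z)\le0\ (\gamma\in C)\}.$$

A point $p=(\theta,t)\in\Omega$ is called *false* if $t>\bar\varphi(\theta)+\varepsilon$. A set $K\subset E^s\times E^l$ is said to *cover* a point $\xi\in E^s$ if $(\xi,w)\in K$ for some $w\in\mathbb Z^l$.

**Lemma 1.1.** *A set $C$ of basic cuts is ε-sufficient if and only if $X_C$ covers no false point.*

Proof. If $X_C$ covers $(\theta,t)$, then $t\le\varphi_C(\theta)$. This gives one implication. Conversely, if $\varphi_C(\theta)>\bar\varphi(\theta)+\varepsilon$, then $(\theta,\min\{\varphi_C(\theta),T\})$ is false and is covered by $X_C$. Q.E.D.

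For $y\in Y$ put

$$F(y)=\{(\theta,t,x)\mid(\theta,t)\in\Omega,\ Ax=q(y,\theta),\ x\ge0,\ t\le cx+dy+\varepsilon\}.$$

If $(\theta,t,x)$ is a vertex of $F(y)$, we call $(\theta,t,y)$ a *basic point* and store $x$ with it. Basic points have size polynomial in $L$.

**Lemma 1.2.** a) *If $(\theta,t,x)\in F(y)$, then $(\theta,t,y)$ is a convex combination of at most $k+2$ basic points. For a rational point they can be found in polynomial time.*

b) *If a convex combination $(\theta,t,y)$ of basic points has $y\in\mathbb Z^n$, then the same combination of the stored vectors gives a feasible solution of $P(\theta)$ of value at least $t-\varepsilon$. In particular, $(\theta,t)$ is not false.*

Proof. The polyhedron $F(y)$ contains no line, and its recession directions have zero components $\theta,t$. Decomposing the given point and applying Carathéodory's theorem in $E^{k+1}$ gives a). Part b) follows from the linearity of the constraints. Q.E.D.

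We shall use the following known results. All dimensions in (K2)–(K6) are fixed, and all data in the algorithmic statements are rational.

**(K1)** A MILP problem with a fixed number of integer variables is solvable in polynomial time [6].

**(K2)** There is an integer $\omega\ge3$, depending only on $n$, with the following property. For every nonempty rational polytope $J\subset E^r$ ($1\le r\le n$) without integer points, some $a\in\mathbb Z^r\setminus\{0\}$ has width $\max_Ja\eta-\min_Ja\eta\le\omega-1$. This is the flatness theorem; see [3], Section 2. We call such a vector *flat* for $J$.

**(K3)** Let $X\subset E^s$ be a polytope and $K\subset E^s\times E^n$ a polyhedron. One can decide in polynomial time whether $K$ covers all points of $X$ that are integer in prescribed coordinates ([12]; [3], Theorem 4.2). If all coordinates are prescribed to be integer, bisection of $X$ finds an uncovered point when there is one.

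**(K4)** The projection to $E^s$ of a rational polytope $K\subset E^s\times E^n$ can be partitioned into parts, polynomially many in the size of $K$, with the following properties. Each part is the set of points covered by some convex subset of $E^s\times E^l$. To each part belong at most $l$ maps $\xi\mapsto N\lceil\Phi\xi\rceil$, with $N$ unimodular and $\Phi$ affine. A point $\xi$ of the part is covered by $K$ if and only if $(\xi,N\lceil\Phi\xi\rceil)\in K$ for one of these maps. The number $l$ depends only on $n$ ([3], Theorem 4.1).

**(K5)** If finitely many convex sets have no common point in $E^s\times\mathbb Z^l$, then some $(s+1)2^l$ or fewer of them have none [1].

**(K6)** Given a finite set of points with positive weights and $0<\rho\le1/2$, one can find in polynomial time a subset of $O(\rho^{-1}\log\rho^{-1})$ points that meets every open halfspace containing more than the fraction $\rho$ of the total weight [21], [18]. Such a subset is called a *ρ-net*.

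## 2. ALGORITHM R

This section is independent of the problem $P(\theta)$. Let $s$ and $n$ be fixed, let $R\ge2$, and let $X\subset[-R,R]^s$ be a rational polytope. For a point $\xi\in X\cap\mathbb Z^s$ we may call a procedure which either *rejects* $\xi$ or returns a vector $f(\xi)\in\mathbb Z^n\cap[-R,R]^n$. Nothing else is assumed about it. We seek either a rejected point or a set $S$ such that

$$K=\operatorname{conv}\{(\xi,f(\xi))\mid\xi\in S\}$$

covers $X\cap\mathbb Z^s$.

We can triangulate $X$ in polynomial time and treat the simplices separately. So we suppose that $X$ is given by at most $2s+1$ inequalities with integer coefficients. The algorithm will call the procedure only at points whose proof of being uncovered is unlike all the earlier proofs. We first define these proofs, for $K\ne\emptyset$.

A *node* of rank $r$ ($0\le r\le n$) is a pair $(N,\tau)$, where $N$ is a unimodular matrix of order $s+n$ and $\tau\in\mathbb Z^{s+n-r}$. Its *section* is

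$$K(N,\tau)=\{\eta\in E^r\mid(\tau,\eta)\in NK\}.$$

For a primitive vector $a\in\mathbb Z^r$ let $V(a)$ be a unimodular matrix with first row $a$, computed by a fixed polynomial algorithm. Put $N_a=\operatorname{diag}(I,V(a))\,N$.

**Definition 2.1.** *A certificate of $\xi\in X\cap\mathbb Z^s$ with respect to $K$ is a tree of nodes with root $(I,\xi)$ and the following properties. A node with empty section is a leaf. A node $(N,\tau)$ with nonempty section is an inner node. It has rank $r\ge1$ and carries a primitive direction $a\in\mathbb Z^r$ and an integer $j$ such that*

$$j<a\eta<j+\omega+1\quad\text{for all }\eta\in K(N,\tau).\tag{2.1}$$

*Its children are $(N_a,(\tau,j+i))$, $i=1,\dots,\omega$.*

An integer point of a section would give an integer point in the section of a child. So no section in a certificate contains an integer point, and $\xi$ is not covered.

Conversely, below any node whose section has no integer point we can build the *standard tree*. At each nonempty section we take a flat vector $a$ of least norm, which is primitive, and put $j=\lceil\min a\eta\rceil-1$. This takes polynomial time by (K1) and (K2), since flatness is expressed by linear inequalities on $a$, one for each ordered pair of vertices of the section.

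An inner node is *reduced* if its section has no flat vector of norm at most $\|a\|/2$. All inner nodes of a standard tree are reduced. To *repair* a certificate is to replace the subtree at each topmost nonreduced node by the standard tree.

The following numbers are the *margins* of a certificate.

1. For each inequality $\alpha\xi\le\alpha_0$ of $X$, the number $\alpha_0-\alpha\xi+\frac12$.
2. For each leaf $(N,\tau)$, the distance of $\tau$ from the projection of $NK$ to the first $s+n-r$ coordinates.
3. For each inner node, the distances of $(\tau,j)$ from $K'+E_+e$ and of $(\tau,j+\omega+1)$ from $K'-E_+e$. Here $K'$ is the projection of $N_aK$ to the first $s+n-r+1$ coordinates, $e$ is the last unit vector, and $E_+=[0,\infty)$.

Their positivity expresses, respectively, that the integer point $\xi$ lies in $X$, that the section is empty, and that (2.1) holds. When the directions are fixed, each margin is a convex function of $\xi$ and the numbers $j$, and it does not increase when $K$ grows.

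Let $M$ be a constant bounding both the number of nodes and the number of margins. The *signature* of a certificate consists of:

- the shape of the tree;
- the number $\lfloor\log\|a\|\rfloor$ and the residue of $a$ modulo 7 at each inner node;
- for each margin $\mu$, the integer $i$ with $(1+\frac1{4M})^i\le\mu<(1+\frac1{4M})^{i+1}$.

**Lemma 2.1.** (*Reflection*). *Let $\mathcal T^\circ$ be a certificate of $\xi^\circ$ with respect to $K^\circ\subseteq K$, all of whose inner nodes are reduced. Let $K$ cover $\xi^\circ$. Let $\mathcal T$ be a certificate of $\xi$ with respect to $K$ having the same signature. Then one can construct in polynomial time a certificate $\mathcal T^*$ of $2\xi-\xi^\circ$ with respect to $K$ for which one of the following holds:*

1. *Its shape arises from that of $\mathcal T$ by turning one or more inner nodes into leaves, and the remaining directions are unchanged.*
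2. *It has the same shape and directions as $\mathcal T$, and the product of its margins is at least $3/2$ times that of $\mathcal T$.*

Proof. We descend from the root and maintain the following situation: the corresponding nodes of $\mathcal T$ and $\mathcal T^\circ$ are $(N,\tau)$ and $(N,\tau^\circ)$, with the same matrix, and the new node is $(N,2\tau-\tau^\circ)$.

Consider a margin for which the directions involved agree in the two trees. Let $\mu$ and $\mu^\circ$ be its values in $\mathcal T$ and $\mathcal T^\circ$. Let $\mu'\le\mu^\circ$ be its value for the data of $\mathcal T^\circ$ and the polytope $K$. Let $\mu^*$ be its value for the reflected data and $K$. Convexity and the equality of signatures give

$$\mu^*\ge2\mu-\mu'\ge2\mu-\mu^\circ\ge\Big(1-\frac1{4M}\Big)\mu>0 .\tag{2.2}$$

Hence $2\xi-\xi^\circ\in X$, and a node corresponding to a leaf has empty section.

Now let the nodes of $\mathcal T$ and $\mathcal T^\circ$ be inner, with data $a,j$ and $a^\circ,j^\circ$. Put

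$$J=K(N,\tau),\qquad J^\circ=K^\circ(N,\tau^\circ),\qquad J^*=K(N,2\tau-\tau^\circ).$$

If $J^*=\emptyset$, the new node becomes a leaf.

Otherwise we show that $a=a^\circ$. The convexity of $K$ gives $J^*+J^\circ\subseteq2J$. Thus the width of $J^\circ$ along $a$ is at most $2(\omega+1)$, while its width along $a^\circ$ is at most $\omega+1$. The vector $a'=(a-a^\circ)/7$ is integer, and the width of $J^\circ$ along it is at most $3(\omega+1)/7\le\omega-1$. Moreover $\|a\|<2\|a^\circ\|$, so that $\|a'\|<\|a^\circ\|/2$. Since the node of $\mathcal T^\circ$ is reduced, $a'=0$.

We give the new node the direction $a$ and the number $2j-j^\circ$. It satisfies (2.1) by (2.2), and the required situation holds at its children. This completes the construction.

If no inner node became a leaf, the three trees have the same shape and directions. Take an integer point $(\xi^\circ,y)\in K$ and follow it down $\mathcal T^\circ$. Either it violates one of the inequalities (2.1), or it reaches a leaf. So $\mu'=0$ for some margin, and for this margin (2.2) gives $\mu^*\ge2\mu$. The product therefore grows at least by the factor $2(1-\frac1{4M})^M\ge\frac32$. Q.E.D.

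We can now formulate the algorithm.

Step (O). If $X\cap\mathbb Z^s=\emptyset$, put $S=\emptyset$ and go to (E). Otherwise call the procedure at any point $\xi$ of this set. If $\xi$ is rejected, go to (E). Put $S=\{\xi\}$ and go to (A).

Step (A). By (K3) find a point of $X\cap\mathbb Z^s$ not covered by $K$. If there is none, go to (E). Otherwise let $\mathcal T$ be its standard certificate and go to (B).

Step (B). If some stored certificate $\mathcal T^\circ$ has the same signature as $\mathcal T$, construct $\mathcal T^*$ by Lemma 2.1, repair it, take the result as $\mathcal T$, and repeat (B). Otherwise go to (C).

Step (C). Store $\mathcal T$ with its present signature and call the procedure at its point $\xi$. If $\xi$ is rejected, go to (E). Otherwise add $\xi$ to $S$ and go to (A).

Step (E). End.

**Theorem 2.1.** *For fixed $s$ and $n$, the number of calls and the remaining work of algorithm* R *are polynomial in the size of $X$ and in $\log R$. The algorithm ends with a rejected point, or with a set $S$ for which $K$ covers $X\cap\mathbb Z^s$.*

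Proof. Every stored certificate has only reduced inner nodes, and its point is covered by all later polytopes $K$. So Lemma 2.1 applies in Step (B), and only the bound needs proof.

The polytope $K$ has integer vertices in $[-R,R]^{s+n}$. It is therefore given by inequalities of size $O(\log R)$, however large $S$ may be. Each direction that occurs was at some time chosen as a shortest flat vector of a nonempty section with the same matrix $N$. At a node with nonempty section, $\tau$ and $j$ are bounded in terms of $N$, $a$ and $R$. Induction on the depth shows that all data of all certificates have size polynomial in $\log R$. Consequently there is an integer $\Lambda$, polynomial in the size of $X$ and in $\log R$, such that all directions have norm at most $2^\Lambda$ and all margins lie in $[2^{-\Lambda},2^\Lambda]$.

It follows that there are only polynomially many signatures. Each execution of Step (C) stores a new one, so the number of calls is polynomial.

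It remains to bound the consecutive repetitions of Step (B). Assign to a certificate the nonnegative integer

$$\Psi=\sum\big(M(\Lambda+2)\big)^{r}\big(1+\lfloor\log\|a\|\rfloor\big),$$

where the sum is over the inner nodes and $r$ is the rank. It is polynomially bounded. Turning an inner node into a leaf decreases $\Psi$.

Repairing a node of rank $r$ also decreases $\Psi$. Its own term falls by at least $(M(\Lambda+2))^r$, while its new descendants contribute at most $M(\Lambda+1)(M(\Lambda+2))^{r-1}$.

A repetition with neither event leaves $\Psi$ unchanged and multiplies the product of the margins by at least $3/2$. This can happen only $O(M\Lambda)$ times in succession. Q.E.D.

## 3. TESTING A SET OF CUTS

We return to $P(\theta)$. In order to use algorithm R, we replace the real parameters by a grid so fine that nothing is lost.

**Theorem 3.1.** *Let Assumption 1.1 hold, let $r$ be fixed, and let $X\subset\Omega\times E^r$ be a rational polytope. In time polynomial in $L$ and the size of $X$ one can find either a false point covered by $X$, or a set $V$ of basic points such that $\operatorname{conv}V$ covers every point covered by $X$. In the latter case $X$ covers no false point.*

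Proof. Write $X$ by inequalities with integer coefficients, and put $X_w=\{p\mid(p,w)\in X\}$ for $w\in\mathbb Z^r$. Let $g_1$ be the product of the absolute values of all nonzero minors of order $k+1$ in the columns belonging to $p$. It has polynomial size, and the vertices of all the polytopes $X_w$ lie in $g_1^{-1}\mathbb Z^{k+1}$. Put $g=g_1g_2$, with an integer $g_2$ to be chosen below.

Apply algorithm R to the polytope $\{(gp,w)\mid(p,w)\in X\}$, using the following procedure. Given $p=(\theta,t)$, solve $P(\theta)$ by (K1). If $p$ is false, reject. Otherwise return the vector $y$ of an optimal solution $(x,y)$. In this case $(\theta,t,x)\in F(y)$, and we add to $V$ the basic points given by Lemma 1.2 a).

Suppose that no point is rejected. Omitting the coordinates $w$ in Theorem 2.1, we see that $\operatorname{conv}V$ covers $X_w\cap g^{-1}\mathbb Z^{k+1}$ for every $w\in\mathbb Z^r$. We show that it covers the whole of $X_w$.

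Let $p\in X_w$ be uncovered. Basic points have size polynomial in $L$ and the dimension is fixed. Hence $\operatorname{conv}V$ is given by inequalities of size polynomial in $L$, and this bound does not depend on $g$ or $V$. For each $y\in Y$ choose one of these inequalities that is violated by $(p,y)$.

Now maximize $\delta\le1$ subject to $p'\in X_w$ and to the conditions that each $(p',y)$ violate its chosen inequality by at least $\delta$. This LP problem has $k+2$ variables, coefficients of polynomial size, and a positive optimal value. Therefore some ball with centre $p'\in X_w$ and radius $2^{-\Lambda'}$ consists of uncovered points, where $\Lambda'$ is a polynomial in $L$ and the size of $X$ alone.

Write $p'$ as a convex combination of at most $k+2$ vertices of $X_w$. Round the weights to nonnegative multiples of $1/g_2$ with sum 1. We obtain a point of $X_w\cap g^{-1}\mathbb Z^{k+1}$ at distance at most $(k+2)\operatorname{diam}(\Omega)/g_2$ from $p'$. For a suitable $g_2$ of polynomial size, fixed in advance, this point lies in the ball. This is a contradiction.

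The last assertion follows from Lemma 1.2 b). Q.E.D.

With $X=X_C$ and Lemma 1.1, this theorem decides whether a set $C$ of basic cuts is ε-sufficient.

## 4. ALGORITHM ΠW

When the test fails, it gives a point $z=(p,y)\in X_C$ with $p$ false and $y\in Y$. Every ε-sufficient set contains a cut violated by $z$, but we do not know which of the possibly exponentially many violated cuts it is. We first show how to search for a single unknown cut.

The *centre* of a nonempty polytope $D'\subset E^{\nu+1}$ is obtained as follows. Fix the first coordinate at the midpoint of its range on $D'$. Then fix the second at the midpoint of its range on the resulting section, and so on.

Given points $z_1,z_2,\dots$ and a finite set $I$ of indices, put

$$D_I=\{\gamma\in D\mid\gamma(z_i)\ge0\ (i\in I)\}.$$

This polytope contains 0. Its centre $h_I$ is a cut, and it is found by solving $2(\nu+1)$ LP problems in the multipliers $(u_0,u)$.

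**Lemma 4.1.** *Let $z_1,z_2,\dots$ be rational points of size at most $\lambda$, and let $\gamma^*$ be a basic cut. Let $I$ be a finite set such that*

$$\gamma^*(z_i)>0\ge h_{I\cap\{1,\dots,i-1\}}(z_i)\quad\text{for all }i\in I .$$

*Then $|I|\le\beta(L,\lambda)$, where $\beta$ is a fixed polynomial.*

Proof. Let $h$ be the centre of a polytope $D'$, and let $\ell$ be an affine function nonnegative on $D'$. Join a maximizer of $\ell$ to a point of $D'$ at the farther end of the range of the first coordinate. This segment meets the first section at a point where $\ell$ has at least half its maximum. Repeating the argument gives $\ell(h)\ge2^{-\nu-1}\max_{D'}\ell$. Since this holds for all such $\ell$,

$$h+2^{-\nu-1}(D'-D')\subseteq D'.\tag{4.1}$$

We measure volumes in the affine hull of $D$. For $i\in I$, the linear function $\gamma\mapsto\gamma(z_i)$ is not constant on $D$, and it is nonpositive at the current centre. The set on the left of (4.1) is symmetric about this centre. So adding the condition $\gamma(z_i)\ge0$ removes at least half of its volume. Hence

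$$\operatorname{vol}D_I\le\big(1-2^{-(\nu+1)^2-1}\big)^{|I|}\operatorname{vol}D .$$

On the other hand, the positive numbers $\gamma^*(z_i)$ have polynomial size. Thus $D_I$ contains $\gamma^*+\delta(D-\gamma^*)$ for some $0<\delta\le1$ with $\log(1/\delta)$ polynomial in $L$ and $\lambda$. This gives $\operatorname{vol}D_I\ge\delta^{\nu+1}\operatorname{vol}D$, and the assertion follows. Q.E.D.

The algorithm runs this search for all possible unknown cuts at once. For any affine function $\gamma$ on $E^\nu$ put $I_0(\gamma)=\emptyset$ and

$$I_i(\gamma)=\begin{cases}I_{i-1}(\gamma)\cup\{i\}&\text{if }\gamma(z_i)>0\ge h_{I_{i-1}(\gamma)}(z_i),\\ I_{i-1}(\gamma)&\text{otherwise.}\end{cases}$$

Let $\mathcal I_i$ be the family of all the sets $I_i(\gamma)$. The set $I_i(\gamma)$ depends only on the signs of $\gamma(z_1),\dots,\gamma(z_i)$. Hence $\mathcal I_i$ has $O(i^{\nu+1})$ members, and it can be listed in polynomial time from an arrangement of $i$ hyperplanes in $E^{\nu+1}$.

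Step (O). Put $m=1$ and go to (A).

Step (A). Discard all points $z_i$. Put $\rho=1/(8m)$ and $\mathcal I_0=\{\emptyset\}$, give $\emptyset$ the weight 1, and go to (B¹).

Step (Bⁱ). Give each centre $h_I$, $I\in\mathcal I_{i-1}$, the weight of $I$, and find a ρ-net of these centres by (K6). Decompose each member of the net into at most $\nu+2$ basic cuts. Let $C$ be the set of these basic cuts. Go to (Cⁱ).

Step (Cⁱ). Apply Theorem 3.1 to $X_C$. If it gives a set $V$, go to (E). Otherwise let $z_i=(p,y)\in X_C$ be the point obtained, with $p$ false and $y\in Y$, and go to (Dⁱ).

Step (Dⁱ). Form $\mathcal I_i$. For each $I\in\mathcal I_{i-1}$, of weight $v$, assign the following weights to those of the sets $I$ and $I\cup\{i\}$ that belong to $\mathcal I_i$:

1. If $h_I(z_i)>0$, the set $I$ gets the weight $2v$.
2. If $h_I(z_i)\le0$, the set $I$ keeps the weight $v$, and $I\cup\{i\}$ gets the weight $\rho v$.

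If $i>2m\beta_m\log(16m)$, double $m$ and go to (A). Otherwise go to (Bⁱ⁺¹).

Step (E). Output $C$ and the triples $(\theta,x,y)$ belonging to the points of $V$. End.

The number $\beta_m$ is defined as follows. Always $|C|=O(m\log(2m))$, and the cuts of $C$ are basic. By Theorem 3.1 all the points $z_i$ have size at most some $\lambda_m$, polynomial in $L$ and $m$ and independent of $i$. We put $\beta_m=\beta(L,\lambda_m)$.

**Theorem 4.1.** *Let Assumption 1.1 hold. Algorithm* ΠW *ends in time polynomial in $L$ and $\kappa_\varepsilon$. It gives an ε-sufficient set of $O(\kappa_\varepsilon\log(\kappa_\varepsilon+1))$ cuts and an ε-complete list of solutions.*

Proof. Suppose that Step (E) is reached. Then $C$ is ε-sufficient by Theorem 3.1 and Lemma 1.1. If $\bar\varphi(\theta)>-\infty$, the point $(\theta,\bar\varphi(\theta))$ is covered by $X_C$, and hence by $\operatorname{conv}V$. By Lemma 1.2 b) the list is ε-complete.

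For each value of $m$ the work is polynomial in $L$ and $m$. So it suffices to prove that $m$ is not doubled once $m\ge(\nu+2)\kappa_\varepsilon$. Suppose that, for such an $m$, Steps (D¹), …, (Dⁱ) have been executed.

Each point $z_j$ satisfies the cuts of the current set $C$, and hence all members of the current net. The open halfspace $\{\gamma\mid\gamma(z_j)>0\}$ thus misses the net. Consequently the sets whose weight is doubled in Step (Dʲ) carry at most the fraction $\rho$ of the total weight. The newly created sets add at most the same fraction. After Step (Dⁱ) the total weight is therefore at most

$$(1+2\rho)^i\le2^{i/(2m)} .\tag{4.2}$$

By (1.2) there is an ε-sufficient set of at most $m$ basic cuts. By Lemma 1.1 each $z_j$ violates one of them. So one of them, say $\gamma^*$, has $\gamma^*(z_j)>0$ for at least $i/m$ indices $j\le i$.

We follow the weight of $I_j(\gamma^*)$. At each of these indices the weight is either doubled, or the set is enlarged and the weight is multiplied by $\rho$. The latter happens at most $\beta_m$ times, by Lemma 4.1. At the other indices the weight does not decrease. Thus the weight of $I_i(\gamma^*)$ is at least

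$$2^{i/m}(\rho/2)^{\beta_m}=2^{i/m}(16m)^{-\beta_m}.$$

Comparison with (4.2) gives $i\le2m\beta_m\log(16m)$, so $m$ is not doubled. Hence the algorithm ends with $m<2(\nu+2)\kappa_\varepsilon$, which proves both bounds. Q.E.D.

## 5. THE NUMBER OF CUTS AND THE OPTIMAL VALUE

The number $\kappa_\varepsilon$ was defined through a particular formulation of the problem. We now show that, up to polynomial bounds, it is determined by the function $\bar\varphi$.

**Lemma 5.1.** *Let $G_1,\dots,G_N\subset\Omega\times E^l$ be convex sets. Suppose that every false point is covered by one of them, and that none of them covers a point $(\theta,t)$ with $t\le\bar\varphi(\theta)$. Then $\kappa_\varepsilon\le(k+2)2^{n+l}N$.*

Proof. Fix $i$. For each basic cut $\gamma$ consider the convex set

$$\{(p,w,y)\mid(p,w)\in G_i,\ y\in\bar Y,\ \gamma(p,y)\le0\}.$$

A common point of these sets with integer $w,y$ would have $t\le\varphi(y,\theta)\le\bar\varphi(\theta)$, which is excluded. By (K5), at most $(k+2)2^{n+l}$ of the sets already have no such point. Let $C$ consist of the corresponding cuts for all $i$. Then $X_C$ covers no false point, and Lemma 1.1 applies. Q.E.D.

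Call $\psi$ an *ε-approximation* if $\bar\varphi\le\psi\le\bar\varphi+\varepsilon$ on $Q$.

**Corollary 5.1.** *Suppose that $Q$ is the union of $N$ convex sets, on each of which a given ε-approximation $\psi$ is affine or identically $-\infty$. Then $\kappa_\varepsilon\le(k+2)2^nN$.*

Proof. Apply Lemma 5.1 with $l=0$ to the sets $\{(\theta,t)\in\Omega\mid t>\psi(\theta)\}$ taken over the individual convex sets. Q.E.D.

Thus algorithm ΠW is polynomial in $L$ and the length of the shortest table. Descriptions of the following kind may be exponentially shorter than any table.

**Definition 5.1.** *Let $r\ge n$ be fixed. A description of a function $\psi$ on $Q$ is a finite list of rational polytopes $X_i\subset E^{k+1}\times E^r$ such that*

$$\psi(\theta)=\max\{t\mid(\theta,t,w)\in X_i\ \text{for some }i\text{ and some }w\in\mathbb Z^r\}.$$

*The least binary size of a description of an ε-approximation is denoted by $\sigma_\varepsilon$.*

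The polytopes need have no relation to the constraints of $P(\theta)$. A fixed number of auxiliary real variables could be admitted as well, since they can be eliminated in polynomial time.

**Theorem 5.1.** *Let Assumption 1.1 hold and let $r\ge n$ be fixed. Each of the numbers $\kappa_\varepsilon$, $\iota_\varepsilon$, $\sigma_\varepsilon$ is bounded by a polynomial in $L$ and either of the other two. In particular, algorithm* ΠW *runs in time polynomial in $L$ and $\sigma_\varepsilon$.*

Proof. a) Theorem 4.1 bounds $\iota_\varepsilon$ by a polynomial in $L$ and $\kappa_\varepsilon$.

b) Take an ε-complete list of length $\iota_\varepsilon$. By Lemma 1.2 a), each point $(\theta^i,\varphi(y^i,\theta^i)+\varepsilon,y^i)$ is a convex combination of at most $k+2$ basic points. The convex hull of all these basic points has size polynomial in $L$ and $\iota_\varepsilon$. After adding $r-n$ zero coordinates, it describes a function $\psi$. Completeness of the list gives $\psi\ge\bar\varphi$, and Lemma 1.2 b) gives $\psi\le\bar\varphi+\varepsilon$. This bounds $\sigma_\varepsilon$.

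c) It remains to bound $\kappa_\varepsilon$ in terms of $\sigma_\varepsilon$. We first merge the polytopes of a shortest description into one. Intersect them with $\Omega\times E^r$, which does not change the function $\psi$. They cover no false point, so Theorem 3.1 gives a set of basic points for each of them.

Let $K$ be the convex hull of all these points $(\theta,t,y)$ together with the points $(\theta,-T,y)$. Its size is polynomial in $L$ and $\sigma_\varepsilon$. By Lemma 1.2, $K$ covers no false point. It covers every $(\theta,t)\in\Omega$ with $t\le\psi(\theta)$, and hence every such point with $t\le\bar\varphi(\theta)$.

Now we describe the points of $\Omega$ that $K$ does not cover. Those outside the projection of $K$ form a union of polynomially many convex sets. To the projection we apply (K4). For one part of the partition, introduce for each of its maps an integer vector $w'$ by

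$$\Phi p\le w'<\Phi p+(1,\dots,1),$$

and choose for each map one inequality of $K$ which $(p,Nw')$ is required to violate. There are polynomially many choices, because the number of maps is bounded.

Thus the uncovered points of $\Omega$ are exactly those covered by polynomially many convex sets, each with a bounded number of integer coordinates. These sets satisfy the assumptions of Lemma 5.1. Q.E.D.

**Corollary 5.2.** *Let two problems satisfying Assumption 1.1, of sizes at most $L$, have the same optimal value on $Q$. Then the number $\kappa_\varepsilon$ of either problem is bounded by a polynomial in $L$ and the number $\kappa_\varepsilon$ of the other.*

Indeed, the two problems have the same $\sigma_\varepsilon$.

## 6. APPLICATIONS AND LIMITS OF THE ALGORITHM ΠW

Put $Q_0=\{\theta\in Q\mid\bar\varphi(\theta)>-\infty\}$. For $k=1$, a *breakpoint* is an endpoint of $Q$, or a point having no neighbourhood on which $\bar\varphi$ is affine or identically $-\infty$.

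**Theorem 6.1.** *Let Assumption 1.1 hold with $\varepsilon=0$.*

a) *The volume of $Q_0$ and the integral of $\bar\varphi$ over $Q_0$ can be computed exactly in time polynomial in $L$ and $\kappa_0$.*

b) *If $k=1$, it can be decided within the same bound whether $\bar\varphi$ is continuous from the right (Assumption 7.2 of* [11]*).*

c) *If $k=1$, the breakpoints, the values at them, and the pieces between them can be listed from left to right in time polynomial in $L$ per breakpoint.*

Proof. For a) and b) let $C$ be the output of algorithm ΠW.

a) The set covered by $X_C$ is $\Gamma=\{(\theta,t)\in\Omega\mid t\le\bar\varphi(\theta)\}$. It is a finite union of polytopes given by one integer matrix with various integer right-hand sides, and their intersections have the same form. With $g_1$ as in Section 3, all these polytopes have their vertices in $g_1^{-1}\mathbb Z^{k+1}$.

By Ehrhart's theorem and inclusion–exclusion, the number of points of $\Gamma\cap(jg_1)^{-1}\mathbb Z^{k+1}$ is a polynomial in $j$ of degree at most $k+1$. Its coefficient at $j^{k+1}$ is $g_1^{k+1}\operatorname{vol}\Gamma$. For each $j$ this number counts the projection of the integer points of a polytope of fixed dimension, so it is computable in polynomial time [2]. Interpolation at $j=1,\dots,k+2$ gives

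$$\operatorname{vol}\Gamma=\int_{Q_0}(\bar\varphi+T)\,d\theta .$$

Repeating the calculation with $T+1$ in place of $T$ gives both required numbers.

b) The function $\bar\varphi$ is upper semicontinuous and has finitely many pieces. Their slopes are bounded in absolute value by a number $G$ of polynomial size. Hence $\bar\varphi$ is continuous from the right if and only if

$$\bar\varphi(\theta')\ge\bar\varphi(\theta)-G(\theta'-\theta)\quad\text{for all }\theta\le\theta'\text{ in }Q .$$

Equivalently, whenever $(\theta,t,y)\in X_C$, $y$ is integer and $\theta\le\theta'\in Q$, there is $y'\in Y$ such that $(\theta',t-G(\theta'-\theta),y')$ satisfies $C$. This is decided by (K3).

c) Consider the lines $\gamma(\theta,t,y)=0$ in the plane $(\theta,t)$, for basic cuts $\gamma$ and $y\in Y$. Each breakpoint inside $Q$ is the abscissa of a vertical line or of an intersection of two of these lines. So the breakpoints have polynomial size, and they are more than $3\delta$ apart for a known $\delta>0$ of polynomial size.

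Given a breakpoint $\theta'$ other than the last, solve $P(\theta'+\delta)$ and $P(\theta'+2\delta)$. This determines the next piece $\ell$, possibly $\ell\equiv-\infty$. We can test whether $\bar\varphi=\ell$ on an interval $[\theta'+\delta,\theta'']$. The inequality $\bar\varphi\le\ell$ is tested by (K1), with $\theta$ as a variable. For finite $\ell$, the inequality $\bar\varphi\ge\ell$ is tested by Theorem 3.1 with $r=0$, taking for $X$ the graph of $\ell$. If this graph leaves $\Omega$, equality fails at once. Bisection on $\theta''$, followed by rounding by continued fractions, gives the next breakpoint. The value there is found by (K1). Q.E.D.

We add two remarks on the fixed dimensions.

Remark 6.1. Let $n$ be part of the input. Take $Y=\{0,1\}^n$, a single equation in $y$, and the zero objective function. Three cuts are sufficient. A complete list is nonempty exactly when this subset sum problem has a solution. So such a list cannot be found in time polynomial in $L$ and $\kappa_0$ unless P = NP.

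Remark 6.2. Let $k$ be part of the input. Take $Y=\{0\}$, the zero objective function, and constraints saying that $\theta$ is a convex combination of given points. It is coNP-complete to decide whether $Q$ lies in the convex hull of these points [22]. If it does, then $\kappa_0=1$. Suppose that a sufficient set could be found in time polynomial in $L$ and $\kappa_0$, and run that algorithm for the time allowed when $\kappa_0=1$. The inclusion holds exactly when the algorithm ends and all the feasibility cuts it returns hold throughout $Q$. The last condition is checked by LP, so again P = NP.

Finally we illustrate the difference between a table and a set of cuts. Let

$$\bar\varphi(\theta)=\max\{y\mid x+y=\theta,\ x\ge0,\ y\in\{0,\dots,2^j\}\},\qquad0\le\theta\le2^j .$$

Here $\bar\varphi(\theta)=\lfloor\theta\rfloor$, and an exact table has at least $2^j$ rows. The two cuts $t\le y$ and $y\le\theta$ are sufficient.

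Now add a second integer variable $y'$, and require $(\theta,y')$ to lie in a polygon containing $Q\times\{0\}$. With additional real variables, such a polygon can have exponentially many sides and a formulation of polynomial size [13]. Both the table and the system obtained by eliminating the real variables are then exponentially long. The same two cuts remain sufficient, and algorithm ΠW solves the problem in polynomial time.

## References

a) *integer programming and convexity:*

[1] *Averkov, G., Weismantel, R.:* Transversal numbers over subsets of linear spaces. Advances in Geometry 12 (2012), 19–28. See also *Hoffman, A. J.:* Binding constraints and Helly numbers. Ann. New York Acad. Sci. 319 (1979), 284–288.

[2] *Barvinok, A., Woods, K.:* Short rational generating functions for lattice point problems. J. Amer. Math. Soc. 16 (2003), 957–979.

[3] *Eisenbrand, F., Shmonin, G.:* Parametric integer programming in fixed dimension. Math. Oper. Res. 33 (2008), 839–850. Numbering as in arXiv:0801.4336.

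[4] *Cook, W., Hartmann, M., Kannan, R., McDiarmid, C.:* On integer points in polyhedra. Combinatorica 12 (1992), 27–37.

[5] *Hayes, A. C., Larman, D. G.:* The vertices of the knapsack polytope. Discrete Appl. Math. 6 (1983), 135–138.

[6] *Lenstra, H. W., Jr.:* Integer programming with a fixed number of variables. Math. Oper. Res. 8 (1983), 538–548.

[7] *Schrijver, A.:* Theory of linear and integer programming. J. Wiley, Chichester 1986.

b) *the Benders method, parametrization and related problems:*

[8] *Benders, J. F.:* Partitioning procedures for solving mixed-variables programming problems. Numerische Mathematik 4 (1962), 238–252.

[9] *Dua, V., Pistikopoulos, E. N.:* An algorithm for the solution of multiparametric mixed integer linear programming problems. Ann. Oper. Res. 99 (2000), 123–139.

[10] *Fallah, S., Ralphs, T. K., Boland, N. L.:* On the relationship between the value function and the efficient frontier of a mixed integer linear optimization problem. arXiv:2303.00785.

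[11] *Hrouda, J.:* The Benders method and parametrization of the right-hand sides in the mixed integer linear programming problem. Aplikace matematiky 21 (1976), 327–364.

[12] *Kannan, R.:* Test sets for integer programs, ∀∃ sentences. Polyhedral Combinatorics, DIMACS Series 1, 1990, 39–47.

[13] *Murty, K. G.:* Computational complexity of parametric linear programming. Mathematical Programming 19 (1980), 213–219.

[14] *Bökler, F., Mutzel, P.:* Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems. Proc. ESA 2015, 288–299.

[15] *De Loera, J. A., Hemmecke, R., Köppe, M.:* Pareto optima of multicriteria integer linear programs. INFORMS J. Computing 21 (2009), 39–48.

[16] *Hildebrand, R., Göß, A.:* Complexity of integer programming in reverse convex sets via boundary hyperplane cover. arXiv:2409.05308.

c) *covering, learning, complexity:*

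[17] *Ben-David, S., Bshouty, N. H., Kushilevitz, E.:* A composition theorem for learning algorithms with applications to geometric concept classes. Proc. STOC 1997, 324–333.

[18] *Brönnimann, H., Goodrich, M. T.:* Almost optimal set covers in finite VC-dimension. Discrete Comput. Geom. 14 (1995), 463–479.

[19] *Clarkson, K. L.:* Algorithms for polytope covering and approximation. Proc. WADS 1993, 246–252.

[20] *Maass, W., Turán, G.:* How fast can a threshold gate learn? Computational Learning Theory and Natural Learning Systems I, MIT Press 1994, 381–414.

[21] *Matoušek, J.:* Approximations and optimal geometric divide-and-conquer. J. Comput. System Sci. 50 (1995), 203–208.

[22] *Freund, R. M., Orlin, J. B.:* On the complexity of four polyhedral set containment problems. Mathematical Programming 33 (1985), 139–145.

## Summary

We study rational MILP problems with parametrized right-hand sides and a dual feasible linear part. The integer variables and the parameters are bounded and fixed in number, while the linear part may be arbitrarily large. Let κ be the least number of Benders cuts that reproduce the optimal value within a given ε ≥ 0 for all parameters. We find O(κ log(κ + 1)) such cuts, together with a list of solutions generating an ε-suboptimal solution for every feasible parameter, in time polynomial in κ and the input length. The number κ is bounded by a polynomial in the input length and in the size of any description of the optimal value, within ε, by polytopes with a fixed number of auxiliary integer variables. Unless P = NP, neither the number of integer variables nor the number of parameters can be left free.
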